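# On Exact and Stratified Cache Update Rules in Streaming Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The selective replacement rules of Wang, Bian and Xu for Streaming Federated Learning (SFL) prescribe a fractional number of cached samples for each label. A real cache holds $B$ whole samples and cannot recover one that it has discarded. We ask how closely such a cache can follow the prescription. Reservoir sampling follows it in expectation, with errors of order $\sqrt B$. We show that $\sqrt B$ can be replaced by an absolute constant. There is a one-pass rule that always holds exactly $B$ samples, contains each of the first $j$ samples with probability exactly $B/j$, and keeps the count of each label within $O(1)$ of its proportional share, with exponential tails. The constants do not depend on $B$, on $j$, on the number $R$ of labels, or on the order in which labels arrive. The rule has a polynomial-time implementation, and the existence result extends to unequal inclusion probabilities. Randomness is necessary: for large caches, the best bound that can hold with certainty is $(1+o(1))\ln R$.

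## I. Introduction

In SFL, each client trains on a small cache that it fills from a data stream. Wang, Bian and Xu [1] relate the convergence of training to the gap between the cached label distribution and the long-term one. They propose Static and Dynamic Ratio Selective Replacement (SRSR and DRSR) to control this gap. DRSR gives each label a share of the cache equal to its share of the stream so far.

The analysis in [1] treats these shares as real numbers. Two features of an actual cache make them hard to realize. The first is **Whole Samples**: label counts are integers that sum to $B$. The second is **Irrevocable Discards**: a count can rise only when a sample with that label arrives. Rounding the shares afresh in every period therefore fails, since it may request a sample that is no longer available.

Reservoir sampling [2], [3] respects both features and gives every sample the correct inclusion probability, but its label counts have variance of order $B$. Offline stratified sampling has the same inclusion probabilities and count variance at most $1/4$. Can a cache be stratified without giving up its fixed size or its exact inclusion probabilities? We show that it can. Our contributions are as follows.

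1. We construct a rule with exact inclusion probabilities at all times, whose label counts have exponential tails on an absolute constant scale (Theorem 1). It realizes DRSR, and SRSR with $\theta\le1/2$, on every label sequence. For DRSR it can be run in polynomial time (Proposition 3).
2. We show that the best error bound holding with certainty lies between $\ln R-\ln\ln R-O(1)$ and $\ln R$ when $B\ge R^4$ (Propositions 1 and 2).
3. We deduce that whole samples add only $O(1/B^2)$ to the discrepancy bound of DRSR, that this order is optimal, and how it enters the convergence bound (Corollary 1 and Theorem 2).

Section II reviews earlier work and Section III states the problem. Section IV presents the update rules, Section V gives the convergence analysis, and Section VI concludes. Proofs are in the appendices.

## II. Related Work

Marfoq et al. [4] and Zhao and Liang [5] study how sample weighting, admission and retention affect learning from federated streams. In continual learning, partitioning reservoir sampling [6] steers a buffer toward target label proportions by changing the admission and eviction probabilities.

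Fixed-size stream sampling with exact inclusion probabilities is provided by reservoir sampling [2], Chao's scheme [3] and VarOpt [7], all of which ignore labels. The closest work to ours is by Cohen, Cormode and Duffield. In [8] they keep every stratum count within one of its expectation, either offline or, with high probability, in two passes with extra memory. One-pass VarOpt leaves no freedom to use the strata, so their streaming method [9] relaxes the inclusion probabilities. Stratified stream samplers such as [10], [11] reallocate memory among strata and do not keep prescribed inclusion probabilities. We know of no earlier one-pass rule with fixed size, exact inclusion probabilities at all times, and count variance $o(B)$ uniformly over streams and numbers of labels.

Our deterministic upper bound is a reduction to the greedy scheduling bound of Adler et al. [12]; see [13] for related online apportionment problems. Our lower bound adapts the usual strategy of dropping one queue at a time to an adversary who controls only the labels.

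Our randomized rule borrows from online discrepancy theory, where dimension-free tails were obtained by Kulkarni, Reis and Rothvoss [14]. Stationary walks were used by Liu, Sah and Sawhney [15], and Metropolis walks by Smirnov and Vershynin [16]. The idea of coupling several stationary walks so that their sum follows the discrepancy is due to Aden-Ali [17]; see also [18]. Lemma 1 is a categorical variant of that idea. These results do not address the two constraints that matter here: only a stored sample can be evicted, and each individual sample must have the right inclusion probability.

## III. Problem Formulation

### A. System Model

There are $K$ clients and $R$ labels. Each client receives $B_s$ samples per period and has a cache of size $B=MB_s$. We describe one client and omit its index $k$.

Number the samples $j=1,2,\dots$, and let $\ell_j$ be the label of sample $j$. The label sequence is arbitrary but independent of the rule's random choices. The cache after arrival $j$ satisfies
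$$\mathcal L_B=\{1,\dots,B\},\qquad \mathcal L_j\subset\mathcal L_{j-1}\cup\{j\},\qquad|\mathcal L_j|=B.$$
A rule may keep side information computed from past labels, but no data outside the cache. Our rules act after every arrival, and our lower bounds also cover rules that see a whole period before acting.

Let $n_j=(n_j^r)_{r\le R}$ be the cached label counts. The cached label distribution in period $t\ge M$ is $v_t=n_{tB_s}/B$. We write $e_r$ for the $r$-th unit vector, and $c,C$ for positive absolute constants that may change from line to line.

To treat SRSR and DRSR together, fix weights $a_j>0$ with $a_1=\dots=a_B=1$. Put $A_j=a_1+\dots+a_j$ and $h_j=a_j/A_j$, and assume that $h_j\le1/B$ for $j>B$. A rule is **exact** if, on every label sequence,
$$\mathbb P(i\in\mathcal L_j)=Ba_i/A_j\qquad(j\ge B,\ i\le j).\tag{1}$$
The target count $x_j^r$ is the sum of the right side over samples with label $r$. Thus
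$$x_B=n_B,\qquad x_j=(1-h_j)x_{j-1}+Bh_je_{\ell_j}.\tag{2}$$

Equal weights give the DRSR target. For SRSR with parameter $0<\theta\le1/2$, give each sample of a period $t>M$ the weight $\theta A/(B-\theta B_s)$, where $A$ is the total weight before that period. Then $h_j\le1/B$. Over the period, the old target is multiplied by $1-\theta B_s/B$ and each new sample contributes $\theta$, as in [1].

The following assumption from [1] is used only in Corollary 1 and Theorem 2. Here $u_t$ is the label distribution of period $t$, and $\pi$ is the long-term distribution.

**Assumption 1 (Limited Temporal Correlation).** For each client and label, $\mathbb E[(u_t^r-\pi^r)(u_{t'}^r-\pi^r)]$ is at most $\delta^2$ when $|t-t'|\le\Gamma$, and is zero otherwise.

### B. Learning Objective

Let $F(w;\xi)$ be the loss of model $w$ on sample $\xi$. Let $f^{k,r}(w)$ be its mean over the distribution of label-$r$ samples at client $k$. The objective is
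$$f(w)=\frac1K\sum_{k,r}\pi^{k,r}f^{k,r}(w).$$
Training on the cache weights the labels by $v_t^k$ instead of $\pi^k$. We therefore want $n_j-x_j$ to be small.

## IV. SFL Architecture and Local Cache Update Rules

### A. SFL Architecture

We use the architecture of [1]. In round $t$, each client updates its cache. It then takes $E$ full-batch gradient steps of size $\eta_L$ from the global model $w_t$. The server obtains $w_{t+1}$ by adding $\eta$ times the average displacement to $w_t$.

### B. Local Cache Update

Each arrival forces the client to discard one of $B+1$ samples. Let $I_j$ be the label of the discarded sample. For $x\ge0$ with coordinate sum $B$, define the probability vector
$$d_j(x)=h_jx+(1-Bh_j)e_{\ell_j}.$$
By (2),
$$n_j-x_j=n_{j-1}-x_{j-1}+d_j(x_{j-1})-e_{I_j}.\tag{3}$$

#### 1) Uniform Replacement (UR)

UR admits sample $j$ with probability $Bh_j$ and, if it does, evicts a uniformly random cached sample [2], [3]. It is exact. With equal weights, a label with share $\bar u$ of the stream has count variance
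$$B\bar u(1-\bar u)\frac{j-B}{j-1}.$$
If every cached sample must be evicted with probability $h_j$ *conditionally on the past*, then UR is the only rule. Any improvement must use the fact that (1) constrains only unconditional probabilities.

#### 2) Greedy Selective Replacement (GSR)

GSR discards a sample whose label maximizes the corresponding coordinate of $n_{j-1}+e_{\ell_j}-x_j$. By (3), this is the greedy scheduler of [12].

**Proposition 1.** GSR is always feasible, and $-1<n_j^r-x_j^r\le\ln R$ for all $j\ge B$ and all $r$.

*Proof.* See Appendix A.

**Proposition 2.** Let the weights be equal, $R\ge3$ and $B\ge R^4$. Suppose that on every label sequence a rule has, with probability one, $\|n_{tB_s}-x_{tB_s}\|_\infty\le D$ for all $t\ge M$. Then
$$D\ge\ln\frac{R-1}{\lceil\ln R\rceil}-3.$$

*Proof.* See Appendix B.

GSR is therefore asymptotically optimal among rules with a sure guarantee. In particular, when $R$ is large, DRSR cannot be implemented by rounding each target up or down. Among other things, the next rule removes the dependence on $R$ for each individual label.

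#### 3) Calibrated Selective Replacement (CSR)

If $B<6$, CSR is UR. Assume $B\ge6$, and fix the constants $\Lambda=512$ and $\varepsilon=10^{-4}\Lambda^{-3}$.

CSR works in epochs, the first of which starts at $s=B$. An epoch starting at $s$ contains the arrivals $s+1,\dots,s'$, where $s'$ is the first index with $A_{s'}\ge2A_s$, if there is one. The next epoch starts at $s'$. Since $1-h_j=A_{j-1}/A_j$,
$$\sum_{j\text{ in the epoch}}h_j\le\ln2+1/B\le1.\tag{4}$$

*Within an epoch, all probabilities and expectations are conditional on the history up to $s$.* The **candidates** at time $j$ are the members of $\mathcal L_s$ and the samples $s+1,\dots,j$. A member of $\mathcal L_s$ has conditional target $A_s/A_j$, and a later sample $i$ has conditional target $Ba_i/A_j$.

Let $y_j^r$ be the sum of these targets over label $r$, and let $z_j=n_j-y_j$. Then $y_s=n_s$ and $y_j$ obeys the recursion in (2), so
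$$z_s=0,\qquad z_j=z_{j-1}+d_j-e_{I_j},\qquad\text{where }d_j:=d_j(y_{j-1}).\tag{5}$$
The vectors $d_j$ are deterministic under our conditioning. We have $d_j^r\le Bh_j$ for $r\ne\ell_j$, and $1-d_j^{\ell_j}\le Bh_j$. Hence (4) gives
$$\sum_jd_j^r(1-d_j^r)\le B\quad\text{for every }r.\tag{6}$$

Each arrival is processed in three steps.

**Step 1.** A *guide*, restarted in each epoch, suggests a label $J_j$ to discard. It uses its own randomness and sees only the vectors $d_j$.

**Lemma 1.** For deterministic probability vectors satisfying (6), there is an online procedure with the following properties. At step $j$ it computes, from its state and $d_j$, a vector $\phi_j$ with $|\phi_j^r|\le2\varepsilon$ and $\mathbb E\phi_j^r=0$. It then draws $J_j$ from the probability vector $q_j^r=d_j^r(1+\phi_j^r)$. The sums $W_j=\sum_{s<m\le j}(d_m-e_{J_m})$ satisfy
$$\mathbb E\exp(\varepsilon|W_j^r|/24)\le C\quad\text{for all }j,r.$$

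*Proof.* See Appendix C.

**Step 2.** The guide cannot simply be obeyed. It may suggest an absent label. Its suggestions are also correlated with the cache contents, which would bias the inclusion probabilities. We correct both defects.

Write $h,\phi,q$ for the values at step $j$, and $n,y,z$ for the values at time $j-1$. For a candidate $i$ at time $j-1$, let $p_i$ be its conditional target and let $X_i=\mathbf 1\{i\in\mathcal L_{j-1}\}$.

**Lemma 2.** Suppose the earlier arrivals of the epoch were processed by Steps 1–3. Then there are random variables $U_i$, determined before $J_j$ is drawn, such that

- (a) $|U_i|\le X_i/2$;
- (b) $\sum_iU_i=\sum_ry^r\phi^r$;
- (c) $\mathbb EU_i=0$;
- (d) $\big|\sum_{i:\ell_i=r}U_i-y^r\phi^r\big|\le1+\mathbb E|z^r|+|z^r|$ for every $r$.

*Proof.* See Appendix D.

**Step 3.** Assign the discard probabilities
$$h(X_i+U_i)\ \text{ to candidate }i,\qquad(1-Bh)(1+\phi^{\ell_j})\ \text{ to sample }j.\tag{7}$$
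By (a), these are nonnegative and vanish on absent samples. By (b), their sum is $\sum_rq^r=1$. Let $\hat q^r$ be their total on label $r$.

Set $I_j=J_j$ with probability $\min\{1,\hat q^{J_j}/q^{J_j}\}$. Otherwise draw $I_j$ with probabilities proportional to $(\hat q-q)^+$. Then discard a sample with label $I_j$, chosen in proportion to (7). Given the past, $I_j$ has law $\hat q$, so the discarded sample has law (7).

The purpose of (d) is that it contains no term of order $y^r$. As a result, the cache disagrees with the guide about any given label only $O(1)$ times per epoch, however frequent that label is.

**Lemma 3.** Throughout the epoch, $\mathbb E\exp(c|z_j^r|)\le C$ for every $r$.

*Proof.* See Appendix E.

**Theorem 1.** CSR is exact. There are absolute constants $c,C>0$ such that, for every label sequence, every $j\ge B$ and every $r$,
$$\mathbb E\exp\big(c|n_j^r-x_j^r|\big)\le C.\tag{8}$$
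In particular, $\operatorname{Var}(n_j^r)$ is bounded by an absolute constant.

*Proof.* See Appendix F.

This order is optimal, since an integer variable with half-integer mean has variance at least $1/4$.

The theorem depends on the fact that old targets decay proportionally. To see this, suppose that $2B$ samples with distinct labels each have inclusion probability $1/2$. Then $B$ samples with a new label arrive, and a newly announced set $S$ of $B$ old samples must fall to probability zero while the others stay at $1/2$. Any rule meeting these probabilities ends with $|\mathcal L\cap S|$ samples of the new label, where $\mathcal L$ is its earlier cache. Averaging over $S$ shows that this count has variance at least $B/8$ for some $S$. So Theorem 1 has no analogue for arbitrary decreasing inclusion probabilities.

Step 2 uses expectations under the law of the process. These are determined by the labels seen so far, but may be expensive to compute. They can be replaced by averages over exchangeable simulated caches without losing exactness.

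**Proposition 3.** For equal weights, there is an exact rule satisfying (8) that processes arrival $j$ with a number of arithmetic operations and random draws polynomial in $j$ and $R$.

*Proof.* See Appendix G.

The constants and the polynomial given by our proofs are very large, and the side information of the exact rule grows with $j$. If exactness is not required, one can use the explicit $U^0$ of Appendix D in place of $U$. That version keeps $O(BR)$ numbers and still satisfies (8), whose proof does not use (c).

**Corollary 1.** Under Assumption 1, CSR with equal weights satisfies, for $t\ge M$,
$$\mathbb E[(v_t^r-\pi^r)^2]\le\frac{(2\Gamma+1)\delta^2}{t}+\frac C{B^2}.$$
If $B\pi^r$ is half an odd integer, the left side is at least $1/(4B^2)$ for every rule.

*Proof.* Given the labels, $v_t^r$ has mean $\bar u_t^r=\frac1t\sum_{\tau\le t}u_\tau^r$ and variance at most $C/B^2$. Expanding the square gives $\mathbb E(\bar u_t^r-\pi^r)^2\le(2\Gamma+1)\delta^2/t$, as in [1]. The lower bound holds because $Bv_t^r$ is an integer. ∎

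The first term is the bound of [1] for fractional DRSR. In place of the second term, UR gives order $1/B$, and Proposition 1 gives order $(\ln R)^2/B^2$.

## V. Convergence Analysis

We now insert Corollary 1 into the standard analysis of inexact gradient descent.

**Assumption 2 (Smoothness and Bounded Gradients).** Each $F(\cdot;\xi)$ has an $L$-Lipschitz gradient of norm at most $\sigma_M$, and $f\ge f_*$.

Let $g_t^k(w)$ be the full-batch gradient on the cache of client $k$ in round $t$. Define the within-label error
$$\zeta_t^k=\Big\|g_t^k(w_t)-\sum_rv_t^{k,r}\nabla f^{k,r}(w_t)\Big\|.$$

**Theorem 2.** Let Assumptions 1 and 2 hold, let all clients use CSR with equal weights, and let $\eta\eta_LE\le1/L$. Over the rounds $t=M,\dots,M+T-1$,
$$\frac1T\sum_t\mathbb E\|\nabla f(w_t)\|^2\le\frac{2(f(w_M)-f_*)}{\eta\eta_LET}+3(L\eta_LE\sigma_M)^2+\Phi_W+\Phi_L,$$
where $w_M$ is the initial model and
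$$\Phi_W=\frac3{KT}\sum_{k,t}\mathbb E(\zeta_t^k)^2,\qquad\Phi_L=3R^2\sigma_M^2\Big(\frac{(2\Gamma+1)\delta^2(1+\ln T)}T+\frac C{B^2}\Big).$$

*Proof.* See Appendix H.

The label term $\Phi_L$ has a floor of order $1/B^2$, whereas the same analysis of UR gives $1/B$. The term $\Phi_W$ measures variation among samples with the same label. Balancing labels does not remove it, and we claim no improvement for it.

## VI. Conclusion

A fixed-size cache can be stratified in one pass while every sample keeps its exact inclusion probability. The error for each label is of constant order, for any number of labels and any arrival order. An error bound that holds with certainty must instead grow like $\ln R$. These results are theoretical, and we report no experiments. It remains open whether an exact rule can combine small constants with side information polynomial in $B$ and $R$.

## Appendix A. Proof of Proposition 1

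We include the standard greedy argument for completeness. Let $g=n_{j-1}-x_{j-1}+d_j(x_{j-1})=n_{j-1}+e_{\ell_j}-x_j$. Its coordinates sum to one, so $g^{I_j}>0$. A sample with label $I_j$ is therefore available. The only coordinate that decreases in (3) is $I_j$, and it stays above $-1$.

Let $H_m$ be the $m$-th harmonic number. We show by induction on $j$ that the average of $n_j-x_j$ over any set $S$ of $m$ labels is at most $H_R-H_m$. This holds at $j=B$. If $I_j\in S$, the average does not increase. Otherwise it equals the average of $g$ over $S$, which is at most the average of $g$ over $S\cup\{I_j\}$. That is at most $H_R-H_{m+1}+1/(m+1)=H_R-H_m$. Taking $m=1$ gives the bound $H_R-1\le\ln R$. ∎

## Appendix B. Proof of Proposition 2

There are countably many finite label sequences, so we may fix the random choices and treat the rule as deterministic. We may also assume $D\le\ln R$. Put $m_0=\lceil\ln R\rceil\ge2$.

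Begin with $s\ge RBB_s$ samples of label $R$, where $B_s$ divides $s$. Every later period will consist of a single label $r<R$. For such $r$, let $\hat x^r$ be $B/s$ times the number of its arrivals. One period raises $\hat x^r$ by $BB_s/s\le1/R$.

The construction will keep every $\hat x^r\le R$, so that $Z=\sum_{r<R}\hat x^r\le R^2$. Since $x^r=\hat x^r/(1+Z/B)$, we have $\hat x^r\ge x^r$ and $\sum_{r<R}(\hat x^r-x^r)\le Z^2/B\le1$. Also $\sum_{r<R}(n^r-x^r)=x^R-n^R$. Thus, at the end of each period,
$$n^r-\hat x^r\le D,\qquad-D-1\le\sum_{r<R}(n^r-\hat x^r)\le D.\tag{9}$$

Initially all labels $r<R$ are *active*. Each stage retires one of them, and a retired label never arrives again. Consider a stage with $m$ active labels, all having the same value $\hat x^r=\xi$. Let $Q$ be the value of $\sum_{\text{retired}}(\hat x^r-n^r)$ at the start of the stage.

Send one period of each active label, and repeat this until the fractional part of $\xi+(Q+D)/m$ is at least $1-1/m$. Nothing is sent if this already holds. The increments of $\xi$ are at most $1/m$, so $\xi$ rises by less than one. There are fewer than $R$ stages, which justifies $\hat x^r\le R$.

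Suppose the rule evicts $\nu\ge0$ samples of retired labels during the stage. By (9), the active counts sum to at most $m\xi+Q+\nu+D$. The smallest of them is therefore at most
$$\Big\lfloor\xi+\frac{Q+D}m\Big\rfloor+\nu\le\xi+\frac{Q+D+1}m-1+\nu.$$
Retire that label. The new deficit $Q'$ is $Q+\nu+\xi$ minus its count, so
$$\frac{Q'}{m-1}\ge\frac Qm+\frac1{m-1}-\frac{D+1}{m(m-1)}.$$

Sum over $m=R-1,\dots,m_0+1$. The final deficit satisfies
$$\frac Q{m_0}\ge\ln\frac{R-1}{m_0}-\frac{D+1}{m_0}.$$
On the other hand, (9) gives $Q\le m_0D+D+1$. The claim follows because $2(D+1)/m_0\le3$. ∎

## Appendix C. Proof of Lemma 1

**A stationary walk.** Let $\mu(g)\propto(1-\varepsilon)^{\|g\|_1/2}$ be a probability distribution on $\mathbb Z^R$, and write $d=d_j$. A Metropolis step from $g$ draws independent $\alpha,\alpha'\sim d$ and $V\sim\mathrm{Unif}[0,1]$. It moves to $g'=g+e_{\alpha'}-e_\alpha$ if $V\le\mu(g')/\mu(g)$, and otherwise stays at $g$.

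The proposal is symmetric, so the step preserves $\mu$. Every proposal is accepted when $V\le1-\varepsilon$. Let $\Delta(g)$ be the mean displacement. Pairing each proposal with its negative gives
$$|\Delta^r(g)|\le\varepsilon d^r,\qquad\sum_r\Delta^r(g)=0.$$
Stationarity gives $\mathbb E_{g\sim\mu}\Delta(g)=0$.

**The guide.** The guide keeps $B$ walkers, initially independent with law $\mu$. Let $\bar\Delta$ be the average of $\Delta$ over their current positions. Set $q=d-2\bar\Delta$ and $\phi^r=-2\bar\Delta^r/d^r$, with $\phi^r=0$ if $d^r=0$. Then $q$ is a probability vector and $|\phi^r|\le2\varepsilon$.

Draw $J\sim q$. Given $J$, move the walkers independently by the step above, with one change: when $V\le1-\varepsilon$, draw $\alpha$ from
$$d+\frac{e_J-q}{2(1-\varepsilon)}.$$
This is a probability vector because $1+2\varepsilon\le2(1-\varepsilon)$. Its average over $J$ is $d$. Hence, given the past but not $J$, each walker makes an ordinary Metropolis step. Each walker therefore has law $\mu$ at all times, and $\mathbb E\phi=0$.

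Given the past and $J$, a walker at $g$ has mean displacement $\Delta(g)+(q-e_J)/2$. Let $\bar G_j$ be the average position of the walkers. The conditional mean of $2(\bar G_j-\bar G_{j-1})$ is then
$$2\bar\Delta+q-e_J=d-e_J.$$
So $Z_j=2(\bar G_j-\bar G_s)-W_j$ is a martingale.

**Tails.** Fix $r$. Let $\sigma_J$ be the probability, given the past and $J$, that exactly one of a walker's $\alpha,\alpha'$ equals $r$. Its average over $J$ is $2d^r(1-d^r)$.

Given the past and $J$, the increment of $Z^r$ is a sum of $B$ independent centered variables. Each is bounded by $4/B$ and has variance at most $4\sigma_J/B^2$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E\big[e^{\pm(Z_j^r-Z_{j-1}^r)/4}\mid\text{past},J\big]\le e^{\sigma_J/(4B)}\le1+\frac{\sigma_J}{2B}.$$
Averaging over $J$, iterating, and applying (6) gives $\mathbb Ee^{\pm Z_j^r/4}\le e$.

Under $\mu$, each coordinate is two-sided geometric with ratio $\sqrt{1-\varepsilon}\le e^{-\varepsilon/2}$. Jensen's inequality therefore gives $\mathbb Ee^{\varepsilon|\bar G_j^r|/4}\le C$. Finally,
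$$\frac{\varepsilon|W_j^r|}{24}\le\frac13\Big(\frac{\varepsilon|\bar G_j^r|}4+\frac{\varepsilon|\bar G_s^r|}4+\frac{|Z_j^r|}4\Big),$$
and convexity of the exponential completes the proof. ∎

## Appendix D. Proof of Lemma 2

**Inclusion probabilities so far.** At each earlier step $m$ of the epoch, (7) and (c) multiply the inclusion probability of every existing candidate by $1-h_m$. Sample $m$ is admitted with probability $h_m\mathbb E\sum_i(X_i+U_i)=Bh_m$. Hence
$$\mathbb EX_i=p_i.\tag{10}$$

We also need rough bounds on joint inclusion. Put $p_i^0=1$ for $i\in\mathcal L_s$, and $p_i^0=Bh_i$ for $i>s$. Since $A_{j-1}<2A_s$, we have $p_i\le p_i^0\le2p_i$.

For a set $S$ of candidates, let $P_m$ be the probability that all its members with index at most $m$ lie in $\mathcal L_m$. Then $P_s=1$. By (a) and (7), each cached sample is evicted at step $m$ with conditional probability between $h_m/2$ and $3h_m/2$. Therefore
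$$P_m\le P_{m-1}\quad(m\notin S),\qquad P_m\le\min\{1,\tfrac32Bh_m\}P_{m-1}\quad(m\in S).\tag{11}$$
For $|S|=2$, use $1-3h\ge(1-h)^4$ for $h\le1/6$, and $(B-1)/2\ge B/4$, to get
$$P_m\ge(1-h_m)^4P_{m-1}\quad(m\notin S),\qquad P_m\ge\tfrac14Bh_mP_{m-1}\quad(m\in S).\tag{12}$$

Now $\prod_{s<m<j}(1-h_m)>1/2$. So (11) gives $P_{j-1}\le\prod_{i\in S}3p_i$, and (12) gives $P_{j-1}\ge p_ip_{i'}/256$ for $S=\{i,i'\}$. In particular, for distinct candidates,
$$\mathbb E[X_iX_{i'}]\ge p_ip_{i'}/\Lambda,\qquad\mathbb E[X_iX_{i'}X_{i''}]\le\Lambda p_ip_{i'}p_{i''}.\tag{13}$$

**Claim.** Take any set of candidates, with weights $\omega_i\in(0,1]$ such that $\Omega=\sum_i\omega_ip_i\ge1$. Suppose that $\sum_ib_i=0$ and $|b_i|\le\gamma\omega_ip_i$. Then (13) implies that there are functions $Y_i$ of $X$ with
$$\sum_iY_i=0,\qquad\mathbb EY_i=b_i,\qquad|Y_i|\le24\Lambda^3\gamma\,\omega_iX_i.$$

To prove this, let $\chi$ be the indicator of $\sum_i\omega_iX_i\le6\Lambda^2\Omega$. Conditionally on $X_iX_{i'}=1$, that sum has mean at most $2+\Lambda^2\Omega\le3\Lambda^2\Omega$. Markov's inequality gives
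$$P_{ii'}:=\mathbb E[\chi X_iX_{i'}]\ge p_ip_{i'}/(2\Lambda).$$
Define
$$Y_i=\sum_{i'\ne i}\frac{\chi X_iX_{i'}}{P_{ii'}}\cdot\frac{b_i\omega_{i'}p_{i'}-b_{i'}\omega_ip_i}{\Omega}.$$
The summands are antisymmetric in $i,i'$, so $\sum_iY_i=0$. Taking expectations and using $\sum_{i'}b_{i'}=0$ gives $\mathbb EY_i=b_i$. Lastly,
$$|Y_i|\le\frac{4\Lambda\gamma\omega_iX_i}\Omega\,\chi\sum_{i'}\omega_{i'}X_{i'}\le24\Lambda^3\gamma\omega_iX_i.$$
This proves the claim.

**A correction satisfying (a), (b) and (d).** Put
$$\psi=\frac{\sum_rz^r\phi^r}{\sum_r(z^r)^+},$$
with $\psi=0$ if $z=0$. Since $\sum_rz^r=0$, we have $|\psi|\le4\varepsilon$. For a cached sample $i$ with label $r$, set
$$U_i^0=\phi^r-\psi\,(z^r)^+/n^r.$$
Set $U_i^0=0$ for absent samples. As $(z^r)^+\le n^r$, we have $|U_i^0|\le6\varepsilon X_i$.

For every label, including one with $n^r=0$,
$$\sum_{i:\ell_i=r}U_i^0=y^r\phi^r+\rho^r,\qquad\rho^r:=z^r\phi^r-\psi(z^r)^+.$$
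Here $|\rho^r|\le6\varepsilon|z^r|$ and $\sum_r\rho^r=0$. Thus $U^0$ satisfies (a), (b) and (d).

**Removing the bias.** Let $b_i=\mathbb EU_i^0$ and $\beta^r=\sum_{i:\ell_i=r}b_i$. By (10), $|b_i|\le6\varepsilon p_i$. Since $\mathbb E\phi^r=0$, we have $\beta^r=\mathbb E\rho^r$. Therefore
$$\sum_r\beta^r=0,\qquad|\beta^r|\le6\varepsilon\min\{y^r,\mathbb E|z^r|\}.$$
For a candidate $i$ with label $r$, define
$$\omega_i=\min\Big\{1,\frac{1+\mathbb E|z^r|}{y^r}\Big\},\qquad b_i'=\begin{cases}\beta^rp_i/y^r,&y^r\ge1,\\ b_i,&y^r<1.\end{cases}$$
Then $|b_i'|\le6\varepsilon\omega_ip_i$ and $|b_i-b_i'|\le12\varepsilon p_i$. The vector $b-b'$ sums to zero within each label, and $b'$ sums to zero overall.

Apply the claim to $b-b'$ within each label that has $y^r\ge1$, using unit weights and $\gamma=12\varepsilon$. Call the result $Y$, extended by zero to the other labels.

Next apply the claim to $b'$ on all candidates, using the weights $\omega_i$ and $\gamma=6\varepsilon$. This is allowed because $\Omega\ge\sum_r\min\{y^r,1\}\ge1$. Call the result $Y'$.

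Set $U=U^0-Y-Y'$. Properties (b) and (c) hold by construction. Property (a) follows from $|U_i|\le438\Lambda^3\varepsilon X_i$.

For (d), note that $Y$ contributes nothing to any label sum. Also, $n^r\le y^r+|z^r|$ implies
$$\sum_{i:\ell_i=r}\omega_iX_i\le1+\mathbb E|z^r|+|z^r|.$$
So the left side of (d) is at most $150\Lambda^3\varepsilon$ times its right side. ∎

## Appendix E. Proof of Lemma 3

Fix $r$, and omit it as a superscript on $z$ and $W$. Let $N_j$ count the steps $m\le j$ of the epoch at which exactly one of $I_m,J_m$ equals $r$. By (5),
$$|z_j|\le|W_j|+N_j.\tag{14}$$

Under the coupling in Step 3, the probability given the past that $N$ increases at step $j$ is $|\hat q^r-q^r|$. By (7),
$$\hat q^r-q^r=h_j\Big(z_{j-1}+\sum_{i:\ell_i=r}U_i-y^r\phi^r\Big).$$
Write $N=N_{j-1}$ and $W=W_{j-1}$. By (d) and (14), this probability is at most $h_j\Xi$, where
$$\Xi=1+\mathbb E|W|+\mathbb EN+2|W|+2N.$$

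Let $0<\lambda\le\varepsilon/48$ and $\Psi(x)=xe^{\lambda x}$ for $x\ge0$. The function $\Psi$ is convex, and $\mathbb E\Psi(|W|)\le C$ by Lemma 1. Considering $x\le N$ and $x>N$ separately gives
$$xe^{\lambda N}\le\Psi(N)+\Psi(x).$$
Apply this to the first four terms of $\Xi$, and apply Jensen's inequality to $\Psi(\mathbb E|W|)$ and $\Psi(\mathbb EN)$. We obtain
$$\mathbb E[\Xi e^{\lambda N}]\le8\,\mathbb E\Psi(N)+C.$$
Since $e^\lambda-1\le2\lambda$,
$$\mathbb Ee^{\lambda N_j}\le\mathbb E\big[e^{\lambda N}(1+16\lambda h_jN)\big]+Ch_j\le\mathbb Ee^{\lambda(1+16h_j)N_{j-1}}+Ch_j.$$

Choose $\lambda_s=\varepsilon/48$ and $\lambda_j=\lambda_{j-1}/(1+16h_j)$. The last inequality telescopes. By (4), $\mathbb Ee^{\lambda_jN_j}\le1+C$ and $\lambda_j\ge e^{-16}\varepsilon/48$. Lemma 1, (14) and the Cauchy–Schwarz inequality now give the result. ∎

## Appendix F. Proof of Theorem 1

For $B<6$, UR is exact and $|n_j^r-x_j^r|<6$. Let $B\ge6$, and let $j$ belong to the epoch that starts at $s$.

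The recursion proving (10) holds at every step of the epoch, including the last. So, given the history at $s$, each member of $\mathcal L_s$ survives to time $j$ with probability $A_s/A_j$. Each sample $i$ with $s<i\le j$ is present with probability $Ba_i/A_j$. Induction over epochs gives (1).

The vectors $x_j$ and $y_j$ obey the same recursion, starting from $x_s$ and $n_s$. Hence
$$n_j-x_j=z_j+\frac{A_s}{A_j}(n_s-x_s).$$
Let $z^{(0)},z^{(1)},\dots$ be the final errors of the preceding epochs, most recent first. Since $A$ at least doubles in each complete epoch,
$$|n_j^r-x_j^r|\le|z_j^r|+\sum_{m\ge0}2^{-m}|z^{(m),r}|.$$
The coefficients sum to at most three. Lemma 3 holds for every initial cache, so it also holds unconditionally for each term. Convexity gives (8), with the exponent of Lemma 3 divided by three. ∎

## Appendix G. Proof of Proposition 3

With equal weights, an epoch runs from $s$ to $2s$. Throughout it, $h_j$ and all $p_i$ are at least $1/(2s)$. Put $\delta_0=(2s)^{-4}/256$.

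**The rule.** At time $s$, make $Q=\lceil C_1s^9\rceil$ copies of the cache, where $C_1$ is a large absolute constant. Give the copies independent guides. One copy is the real cache, and the others hold only indices and labels. Let $\bar{\mathbb E}$ denote the average over copies.

Before each step, test whether all of the following hold:

- $|\bar{\mathbb E}\phi^r|\le\delta_0$ for all $r$;
- $\bar{\mathbb E}X_i\le4p_i$ for all $i$;
- the inequalities (13), with $\bar{\mathbb E}$ in place of $\mathbb E$.

Once a test fails, all copies use UR for the rest of the epoch, so that $U=0$.

Until then, carry out the construction of Appendix D on the uniform probability space of copies, with $\tilde\phi=\phi-\bar{\mathbb E}\phi$ in place of $\phi$. We have $\bar{\mathbb E}\tilde\phi=0$, $\sum_rd^r\tilde\phi^r=0$ and $|\tilde\phi^r|\le4\varepsilon$. The bound $\bar{\mathbb E}X_i\le4p_i$ replaces (10). The estimates proportional to $\varepsilon$ therefore grow by a factor of at most eight. Since $8\cdot438\Lambda^3\varepsilon<1/2$, properties (a)–(d) hold with $\bar{\mathbb E}$ and $\tilde\phi$.

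Use $\tilde\phi$ in (7). Each copy then performs Step 3 independently, coupled to its own guide. All of this takes time polynomial in $s$ and $R$.

**Exactness.** Whether or not a test has failed, $\bar{\mathbb E}U_i=0$ on every outcome. The construction treats the copies symmetrically, so they are exchangeable. Hence $\mathbb EU_i=0$ for the real cache, and exactness follows as before.

**Probability of failure.** The guides are independent and $\mathbb E\phi^r=0$. By Hoeffding's inequality,
$$\mathbb P(|\bar{\mathbb E}\phi^r|>\delta_0)\le2e^{-2Q\delta_0^2}.$$
Only the at most $2s$ labels seen so far can have $\phi^r\ne0$.

For a set $S$ of at most three candidates, let $\bar P_m$ be the empirical version of $P_m$. Given their joint past, the copies move independently. So $\bar P_m$ differs from its conditional mean by more than $\delta_0$ with probability at most $2e^{-2Q\delta_0^2}$. There are $O(s^4)$ such events in all. For large $C_1$, their union has probability at most $e^{-s}\le e^{-B}$.

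Outside this union, $\bar P_m$ satisfies (11) and (12) up to an additive $\delta_0$ per step. All multipliers in those inequalities are at most one. The accumulated error is therefore at most
$$s\delta_0=\frac{(2s)^{-3}}{512}\le\frac1{512}\prod_{i\in S}p_i.$$
The bounds preceding (13) now show that every test passes.

**Tails.** Repeat Appendix E, letting $N_j$ count only disagreements before the first failure. Replacing $\phi$ by $\tilde\phi$ adds at most $\delta_0\le h_j$ to the probability of a disagreement. We may therefore take
$$\Xi=2+\bar{\mathbb E}|W|+\bar{\mathbb E}N+2|W|+2N.$$
Jensen's inequality and exchangeability give $\mathbb E\Psi(\bar{\mathbb E}N)\le\mathbb E\Psi(N)$, and likewise for $|W|$. The exponential moment of $N_j$ is thus bounded as before.

If no test fails, (14) holds. If a test fails, we still have $|z_j^r|\le B$, so this event contributes at most $e^{cB}e^{-B}\le1$ to $\mathbb Ee^{c|z_j^r|}$. Lemma 3 follows, and Appendix F gives (8). ∎

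## Appendix H. Proof of Theorem 2

Write $w_{t+1}=w_t-\gamma\bar g_t$, where $\gamma=\eta\eta_LE$ and $\bar g_t$ is the average of the $KE$ local gradients in round $t$. Smoothness and $\gamma\le1/L$ give
$$f(w_{t+1})\le f(w_t)-\frac\gamma2\|\nabla f(w_t)\|^2+\frac\gamma2\|\bar g_t-\nabla f(w_t)\|^2.$$
Every local iterate is within $\eta_LE\sigma_M$ of $w_t$. Therefore
$$\|\bar g_t-\nabla f(w_t)\|\le L\eta_LE\sigma_M+\frac1K\sum_k\zeta_t^k+\frac{\sigma_M}K\sum_k\|v_t^k-\pi^k\|_1.$$
Square this using $(a+b+c)^2\le3(a^2+b^2+c^2)$, Jensen's inequality, and $\|\cdot\|_1^2\le R\|\cdot\|_2^2$. Take expectations and apply Corollary 1. Summing over $t$, with $\sum_{t=M}^{M+T-1}1/t\le1+\ln T$, proves the theorem. ∎
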